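# Bias as Gaussian Noise: Honest and Adaptive Intervals for the Mean Response in Sparse Additive Models with Gaussian Copula Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric confidence intervals usually dispose of bias by undersmoothing or by assumption. This paper shows that in high dimensional sparse additive models the bias can instead be measured and treated as normal noise. The targets are the mean responses at $N$ random covariate vectors, which may include all $n$ design points.

The covariates have an unknown Gaussian copula, with spectrum and marginal densities bounded above and below, and the errors are sub-Gaussian. At most $s$ of the $p$ components are nonzero, and each lies in a known Hölder ball of order $\alpha\ge1$. We require $\log p=n^{o(1)}$ and $s\le n^{\varsigma}$ with $\varsigma<(2\alpha-1)/(4\alpha+2)$. Neither a minimal signal strength nor self-similarity is assumed.

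We construct intervals whose simultaneous coverage is asymptotically at least nominal, uniformly over this class. The coverage converges to the nominal level when $N$ is polynomial in $n$ and the bias exceeds an explicit level. Suppose also that $s\to\infty$ and $p\ge s^2$. For $N\ge n$ the maximal length is then optimal up to logarithmic factors, for every number of active components and every assignment of smoothness to them. In an explicit regime it has the same order as that of an oracle who knows the active components and the smoothness of each. By contrast, a single interval that is valid conditionally on the design must be longer than our $n$ simultaneous intervals by a factor of at least $\sqrt s$, up to logarithms.

## 1 Introduction

Additive models allow many covariates to act nonlinearly on a response while keeping univariate rates of convergence (Stone, 1985). For independent and identically distributed pairs $(Y_i,X_i)$ with $X_i\in[0,1]^p$, the model is

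$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\mu+\sum_{j=1}^pf_j(x_j),\qquad i=1,\dots,n.\tag{1}$$

Here $p$ may be much larger than $n$, and at most $s$ of the $f_j$'s are nonzero.

Estimation and detection in this model are well understood. Huang, Horowitz and Wei (2010) study variable selection, and Raskutti, Wainwright and Yu (2012) obtain minimax estimation rates. Gayraud and Ingster (2012) and Kotekal and Gao (2023) determine detection rates.

Most work on inference concerns a single component. Lu, Kolar and Liu (2020), Gregory, Mammen and Wahl (2021), Guo, Yuan and Zhang (2019) and Bach et al. (2020) treat high dimensional models. Kim and Choi (2026) treat fixed $p$. These methods arrange for the smoothing bias to be negligible.

Gao, Lai, Lee and Li (2017) also consider the mean responses $E(Y_i\mid X_i)$. They construct generalized fiducial intervals and compare their coverage at the design points with that of an oracle who knows the true model. Their theory takes the spline representation to be exact and the nonzero components to be bounded away from zero. They point to three remaining difficulties. Nonparametric estimators are biased, different components need different numbers of basis functions, and a term may belong to only some of the plausible models.

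In one dimension the bias is a fundamental obstacle. An interval or band that is honest, meaning that it covers uniformly over a Hölder ball, cannot become shorter at smoother functions (Low, 1997). This remains so when simultaneous coverage is required only at the design points (Genovese and Wasserman, 2008). One remedy is to exclude functions that are not self-similar (Giné and Nickl, 2010; Bull, 2012). Another is to give up coverage at a fraction of the points (Wahba, 1983; Cai, Low and Ma, 2014). Nychka (1988) explains the behavior of Wahba's intervals by viewing the bias at a random point as a random variable. In one dimension that variable need not be normal.

The goal of this paper is to resolve the three difficulties for the mean response, under the assumptions summarized in the abstract and stated in Section 4. We show that the estimation error at a random covariate vector, including smoothing bias and omitted components, is approximately normal far into the tails unless a few components dominate it. Its variance can be estimated from held-out residuals. This yields honest simultaneous intervals, with asymptotically exact coverage when the bias is large enough.

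We also determine how short such intervals can be. Suppose the active components have smoothness $\beta_1,\dots,\beta_{s_0}\ge\alpha$, and put $q=\min\{\log(2N),s\}$. For $N\ge n$, $p\ge s^2$ and $s\to\infty$, the optimal maximal length is, up to logarithmic factors,

$$\sqrt q\,\Big(\sum_{j=1}^{s_0}n^{-\frac{2\beta_j}{2\beta_j+1}}\Big)^{1/2}+\sqrt{qs}\;n^{-\frac{2\alpha}{4\alpha+1}}+q\,n^{-\frac{\alpha}{2\alpha+1}}.\tag{2}$$

One procedure attains it without knowing $s_0$ or the $\beta_j$'s. The first term is the oracle length, and the second is due to undetectable components. The third is Low's obstruction, which is paid for $q$ components only.

Averaging over the design is essential. Conditionally on it, even one interval needs length of order $sn^{-\alpha/(2\alpha+1)}$. This last bound is in the spirit of Cai and Guo (2017), and the contrast recalls the ancillarity paradox of Brown (1990).

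Several ingredients are borrowed. Estimating a loss on held-out data is the basis of adaptive confidence balls (Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). Leeb (2009) uses an estimated loss to calibrate prediction intervals in Gaussian linear models. Our center combines debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) with block thresholding (Cai, 1999). Our normal approximation is related to the second order Poincaré inequalities of Chatterjee (2009) and the martingale embeddings of Eldan, Mikulincer and Zhai (2020).

Section 2 describes the function classes, and Section 3 constructs the intervals. Section 4 states their properties, and Section 5 concludes. All proofs are in the appendix.

## 2 Wavelet Modeling of Additive Functions

For identifiability let $\int_0^1f_j=0$. Let $\{\psi_{lk}:l\ge0,\ k\in I_l\}$ be an orthonormal basis of the mean-zero functions in $L^2[0,1]$ such that, for a constant $B\ge1$,

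$$2^l\le|I_l|\le B2^l,\qquad \sup_x\sum_k|\psi_{lk}(x)|\le B2^{l/2},\qquad |\operatorname{supp}\psi_{lk}|\le B2^{-l}.\tag{3}$$

The wavelets of Cohen, Daubechies and Vial (1993) qualify, with level $0$ spanning the mean-zero part of the coarsest scaling space. Define

$$\mathcal H(\beta)=\Big\{\sum_{l,k}\theta_{lk}\psi_{lk}:\ |\theta_{lk}|\le L2^{-l(\beta+1/2)}\Big\}.$$

For sufficiently regular wavelets this is a Hölder–Zygmund ball. We write $\theta_{jlk}$ for the coefficients of $f_j$, and $\theta_{jl}$ for the block $(\theta_{jlk})_k$. The expansions are not assumed to terminate.

Fix $\bar\beta\ge\alpha$. A *profile* is a vector $\boldsymbol\beta\in[\alpha,\bar\beta]^{s_0}$ with $1\le s_0\le s$. Let $\mathcal F(\boldsymbol\beta)$ consist of the functions $\mu+\sum_{j\le s_0}h_j(x_{\pi(j)})$, where $\mu$ is real, $\pi$ is any injection into $\{1,\dots,p\}$, and $h_j\in\mathcal H(\beta_j)$. Components may be arbitrarily small or zero. The largest class, with $s_0=s$ and every $\beta_j=\alpha$, is denoted by $\mathcal F$.

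Throughout,

$$\ell=\log(np),\qquad r=n^{-\frac{\alpha}{2\alpha+1}},\qquad \rho=n^{-\frac{2\alpha}{4\alpha+1}},\qquad R_n(\boldsymbol\beta)^2=\sum_{j=1}^{s_0}n^{-\frac{2\beta_j}{2\beta_j+1}}.$$

We measure the bias at $f$ by the energy in the blocks that lie below the noise level:

$$b_n(f)^2=\sum_{j,l}\|\theta_{jl}\|^2\,\mathbf 1\Big\{\max_k|\theta_{jlk}|\le n^{-1/2}\Big\}.$$

If the active components have coefficients of exact order $2^{-l(\beta_j+1/2)}$, then $b_n(f)\asymp R_n(\boldsymbol\beta)$.

## 3 Methodology

### 3.1 A Structural Equation for the Bias

Suppose that estimates $\hat f_j$ have been computed from a training sample. Put $g=f-\sum_j\hat f_j$ and $R^2=\operatorname{Var}g(X)$, where $X$ is a fresh covariate vector and the training sample is held fixed. Lemma 2 below justifies the approximation

$$f(X)\approx\sum_j\hat f_j(X_j)+Eg(X)+R\zeta,\qquad\zeta\sim N(0,1).$$

This can be read as a structural equation in the fiducial sense, in which the bias is part of the random term. Given estimates $\hat\mu$ of $Eg(X)$ and $\hat R$ of $R$, it assigns to $f(x)$ the distribution $N(\hat\mu+\sum_j\hat f_j(x_j),\hat R^2)$. Our intervals use its quantiles, with small corrections.

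Split the indices into $D_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $D_2=\{1,\dots,n\}\setminus D_1$. One half is used for training and the other for calibration. Let $K_0$, $K_1$ and $K_2$ be the largest powers of two not exceeding $n^{1/(2\alpha+1)}$, $n^{2/(4\alpha+1)}$ and $(ns\ell)^{1/(2\alpha)}$, respectively.

### 3.2 Estimating the Additive Functions

To remove the intercept, form $m=\lfloor n/4\rfloor$ disjoint pairs of training observations. Take the difference within each pair and divide by $\sqrt2$. Let $Y'\in\mathbb R^m$ be the differenced responses. Let $Z$ be the matrix of differenced values of $\psi_{lk}(X_{ij})$, with columns indexed by $a=(j,l,k)$, $2^l<K_2$, and with column blocks $Z_{jl}$. The constant $\kappa$ below is the design bound in (A2).

*Step 1.* Let $\mathcal N$ be the finite set of coefficient arrays of members of $\mathcal F$ that vanish for $2^l\ge K_0$ and have entries in $n^{-1}\mathbb Z$. Let $\tilde\theta$ minimize $\|Y'-Z\theta\|$ over $\mathcal N$.

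*Step 2.* For each $j$, using only the covariates, find a matrix $\Gamma_j$ with columns $w_a\in\mathbb R^m$, $a=(j,l,k)$, $2^l<K_0$, such that

$$\|\Gamma_j\|_{\rm op}^2\le2\kappa^2m,\qquad\big\|m^{-1}Z_{j'l'}^\top w_a-(e_a)_{j'l'}\big\|\le\ell\,2^{l'/2}n^{-1/2}\tag{4}$$

for all such $a$ and all blocks $(j',l')$ of $Z$. Here $e_a$ is a coordinate vector. If these convex constraints are infeasible, set every $\hat f_j=0$. Otherwise put

$$y_a=\tilde\theta_a+m^{-1}w_a^\top(Y'-Z\tilde\theta).$$

*Step 3.* Let $\lambda=C_0(\ell/n)^{1/2}$ and $\lambda_l=C_0\{(2^l+\ell)/n\}^{1/2}$, where $C_0\ge\sqrt B$ is a large constant depending only on $\kappa$ and $B$. Set $\hat\theta_a=y_a$ if $2^l<K_0$ and either $|y_a|>2\lambda$ or $\|y_{jl}\|>2\lambda_l$. Set all other coefficients to zero, and put $\hat f_j=\sum_{l,k}\hat\theta_{jlk}\psi_{lk}$.

Step 3 chooses the number of basis functions separately for each component.

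### 3.3 Measuring the Error

On the calibration half, of size $n'$, compute the residuals $Y_i-\sum_j\hat f_j(X_{ij})$, and let $\hat\mu$ be their mean. For $M\subset\{1,\dots,p\}$, regress the residuals on a constant and on $\psi_{lk}(X_{ij})$, $j\in M$, $2^l<K_1$. Let $d_M$ be the rank of this regression and $\mathrm{RSS}_M$ its residual sum of squares. Define

$$\hat R^2=\max_{|M|\le s}\left\{\frac{\mathrm{RSS}_\emptyset}{n'-1}-\frac{\mathrm{RSS}_M}{n'-d_M}\right\}\ge0.\tag{5}$$

This is the largest variance that a candidate model explains in the residuals, adjusted for degrees of freedom. The maximizing model need not be the true one.

### 3.4 Confidence Intervals

For a normal quantile $z$, define

$$C(x;z)=\hat\mu+\sum_j\hat f_j(x_j)\ \pm\ \min\Big[z\big\{(1+\ell^{-2})\hat R+\ell\sqrt s\,\rho\big\}+\ell^5z^2r,\ \ \ell sr\Big].\tag{6}$$

Extend the design to an independent and identically distributed sequence $X_1,X_2,\dots$. The targets are $f(X_1),\dots,f(X_N)$. Thus $N=n$ gives all the design points, and $N>n$ adds future points.

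Let $N'$ be the number of $i\le N$ outside $D_2$. For a nominal level $1-\gamma$, let $z_N$ solve $\{2\Phi(z_N)-1\}^{N'}=1-\gamma$, so that $z_N^2\asymp\log(2N)$. For $i\notin D_2$, put $C_i=C(X_i;z_N)$, trained on $D_2$. For $i\in D_2$, put $C_i=C(X_i;\sqrt{2\log n})$, trained on $D_1$. When $N=n$, the ratio of the two quantiles tends to one.

## 4 Theoretical Properties

We work under the following conditions.

**(A1)** $f\in\mathcal F$, where $\alpha\ge1$, $L>0$ and the upper bound $s\le p$ are known.

**(A2)** Each covariate vector has coordinates $T_j(G_j)$, where the $T_j$'s are measurable and $G\sim N(0,\Omega)$ for a correlation matrix $\Omega$. The eigenvalues of $\Omega$, and the marginal densities of the covariates on $[0,1]$, lie in $[1/\kappa,\kappa]$. Only $\kappa$ is known.

**(A3)** The errors are independent and identically distributed, independent of the covariates, and satisfy $Ee^{t\varepsilon}\le e^{t^2/2}$ for all real $t$. Their law and variance are unknown.

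**(A4)** $\ell=n^{o(1)}$, and $s\le n^\varsigma$ for a fixed $\varsigma<(2\alpha-1)/(4\alpha+2)$.

Condition (A2) includes independent covariates and places no sparsity on $\Omega$ or its inverse. In (A3) a known sub-Gaussian bound has been scaled to one. All limits are uniform over the designs and error laws allowed here. Constants $c,C>0$ may depend on $\alpha,\bar\beta,L,B,\kappa,\varsigma$ and $\gamma$.

**Theorem 1 (coverage).** *Assume (A1)–(A4), and fix $\gamma\in(0,1)$.*

*(a) For every sequence $N=N_n\ge1$,*

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}P_f\{f(X_i)\in C_i\text{ for all }i\le N\}\ge1-\gamma.$$

*(b) If $\log N=O(\ell)$, this probability converges to $1-\gamma$, uniformly over the $f\in\mathcal F$ with*

$$b_n(f)\ge\ell^8(\sqrt s\,\rho+r).\tag{7}$$

*(c) Suppose instead that all the intervals at the $n$ design points use $z=\Phi^{-1}(1-\gamma/2)$. The fraction that cover is at least $1-\gamma-o_P(1)$, uniformly over $\mathcal F$. Under (7) it equals $1-\gamma+o_P(1)$.*

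Part (c) concerns the kind of coverage that Gao et al. (2017) examine by simulation. Condition (7) is the opposite of an undersmoothing condition, since it asks that the bias be large.

Recall that $q=\min\{\log(2N),s\}$.

**Theorem 2 (length).** *Assume (A1)–(A4). With probability tending to one, uniformly over $N$, profiles $\boldsymbol\beta$ and $f\in\mathcal F(\boldsymbol\beta)$,*

$$\max_{i\le N}|C_i|\le C\sqrt q\,R_n(\boldsymbol\beta)+C\ell^5(\sqrt{qs}\,\rho+qr).$$

To assess this bound, consider all intervals with simultaneous coverage at least $1-\gamma$ under (A1)–(A3). Let $W_n(N,\boldsymbol\beta)$ be the infimum of the numbers $w$ for which some such intervals satisfy $P_f(\max_i|C_i|\le w)\ge1-\gamma$ throughout $\mathcal F(\boldsymbol\beta)$. These competitors may be tailored to $\boldsymbol\beta$.

**Theorem 3 (optimality).** *Assume (A1)–(A4), $s\to\infty$, $p\ge s^2$ and $\gamma<1/4$. The following hold for large $n$ and every profile.*

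*(a) If $N\ge n$ and $w_n$ denotes the quantity (2), then*

$$c\,w_n/\log n\le W_n(N,\boldsymbol\beta)\le C\ell^5w_n.$$

*(b) For any $N\ge1$, if*

$$R_n(\boldsymbol\beta)\ge\ell^5(\sqrt s\,\rho+\sqrt q\,r),\tag{8}$$

*then $W_n(N,\boldsymbol\beta)\asymp\sqrt{\log(2N)}\,R_n(\boldsymbol\beta)$. This lower bound holds even if the active covariates and their smoothness are known, and coverage is required only on the corresponding subclass.*

*The lower bounds already hold for the uniform design and standard normal errors.*

**Theorem 4 (the price of conditioning).** *Under the assumptions of Theorem 3, take the uniform design and standard normal errors. Suppose that, for almost every design, an interval for $f(X_1)$ has conditional coverage at least $1-\gamma$ for all $f\in\mathcal F$. Then at $f=0$ its length is at least $csr$ with probability at least $1/3$, for large $n$.*

To illustrate these results, let $s_0=s\asymp n^{\varsigma}$ with $\varsigma>0$ as in (A4), and let $p\ge s^2$, $N=n$ and $\beta_j=\beta>\alpha$. Suppose that

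$$\beta<2\alpha\qquad\text{and}\qquad\varsigma>\frac1{2\alpha+1}-\frac1{2\beta+1}.\tag{9}$$

Then our intervals have the oracle length $O\{\sqrt{s\log n}\;n^{-\beta/(2\beta+1)}\}$. If either inequality is strictly reversed, every honest procedure loses a power of $n$. For $\alpha=2$, adaptation to every $\beta\in[2,4)$ therefore holds whenever $4/45\le\varsigma<3/10$.

Two further consequences are worth noting. First, (8) allows every component to have its own smoothness. It also allows $s_0$ to be smaller than $s$ by a power of $n$, because $\rho$ is smaller than $r$ by a power of $n$.

Second, under (9) the oracle length is still attained with $N=\exp(n^\nu)$ targets, for small enough $\nu>0$. Once $\log N\ge s$, however, (2) is of order $sr$ for every profile. No adaptation beyond logarithmic factors then remains.

## 5 Conclusion

In a sparse additive model with a Gaussian copula design, smoothing bias and selection errors combine into a nearly normal error whose variance can be estimated. This gives honest simultaneous intervals for the mean responses. Under the conditions of Theorem 3(a), their length is optimal up to logarithms for every smoothness profile. Under (8) it has the oracle order.

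The results are asymptotic, and the powers of $\ell$ have not been optimized. Step 1 and formula (5) search over all candidate models, so no claim of computational efficiency is made. We do not determine the optimal length for larger $s$ or for designs outside (A2).

## Appendix A. Technical Details

Below, "with high probability" means with probability tending to one, uniformly. Condition (A4) and $\alpha\ge1$ imply, for large $n$,

$$sK_0\le n^{1/2-c},\qquad s^2K_1\le n^{1-c},\qquad K_0K_2\le n^{1-c}.\tag{10}$$

For the last bound, the exponent of $n$ is less than $(10\alpha+1)/\{4\alpha(2\alpha+1)\}\le11/12$. Also $K_0/n\asymp K_0^{-2\alpha}\asymp r^2$ and $\sqrt{K_1}/n\asymp K_1^{-2\alpha}\asymp\rho^2$.

We use three standard inequalities. In the first two, $v_1,\dots,v_m$ are independent copies of a vector $v\in\mathbb R^d$ with $\|v\|\le T$.

- *Matrix Chernoff* (Tropp, 2012). If $Evv^\top\preceq aI$, then $\|\sum_iv_iv_i^\top\|_{\rm op}\le2am$, except with probability at most $d\exp\{-am/(3T^2)\}$.
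- *Vector Bernstein* (Pinelis, 1994). If $E\|v\|^2\le a$, then $\|m^{-1}\sum_iv_i-Ev\|\le C(\sqrt{au/m}+Tu/m)$, except with probability at most $2e^{-u}$.
- *Hanson–Wright* (Rudelson and Vershynin, 2013). Under (A3), if $\operatorname{tr}H=0$, then $|\varepsilon^\top H\varepsilon|\le C(\|H\|_F\sqrt u+\|H\|_{\rm op}u)$, except with probability at most $2e^{-u}$.

### A.1 Lemmas

In the first two lemmas, $X_j$ denotes the $j$th coordinate of a generic covariate vector. The first is essentially due to Guo and Zhang (2022).

**Lemma 1.** *Under (A2), if $\int g_j=0$ for all $j$, then*

$$\kappa^{-2}\sum_j\|g_j\|_2^2\le\operatorname{Var}\sum_jg_j(X_j)\le\kappa^2\sum_j\|g_j\|_2^2.$$

*Proof.* Expand each $g_j\circ T_j$ in normalized Hermite polynomials, and let $c_d$ be the vector of coefficients of degree $d$. The variance is $\sum_{d\ge1}c_d^\top\Omega^{\circ d}c_d$, where $\Omega^{\circ d}$ is the entrywise power. By Schur's product theorem, its eigenvalues lie in $[1/\kappa,\kappa]$. Finally, $\operatorname{Var}g_j(X_j)=\min_bE\{g_j(X_j)-b\}^2$ lies between $\kappa^{-1}\|g_j\|_2^2$ and $\kappa\|g_j\|_2^2$. ∎

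The next lemma is the main probabilistic tool. It is free of the dimension and requires no smoothness.

**Lemma 2.** *Assume (A2). Let $F=\sum_jg_j(X_j)$ with $|g_j|\le A$, and let $R^2=\operatorname{Var}F$. Then $F$ can be coupled with $\zeta\sim N(0,1)$ so that, for all $u\ge1$ and $0<\eta\le1$,*

$$P\big\{|F-EF-R\zeta|>\eta R\sqrt u+CAu/\eta\big\}\le Ce^{-u},$$

*where $C$ depends only on $\kappa$.*

*Proof.* We may assume $R>0$. Write $G=G'+\kappa^{-1/2}U$, where $U\sim N(0,I)$ is independent of $G'\sim N(0,\Omega')$ and $\Omega'=\Omega-\kappa^{-1}I$. Let $\varphi_j(x)$ and $v_j(x)$ be the mean and variance of $g_j\{T_j(x+\kappa^{-1/2}U_j)\}$.

Differentiating the normal density gives $|\varphi_j'|+|\varphi_j''|\le CA$. Also $v_j=E\Delta^2/2$, where $\Delta$ is the difference of two independent copies, built from $U_j$ and $\tilde U_j$. Since $|\Delta|\le2A$,

$$|v_j'|\le CE\{\Delta^2|U_j+\tilde U_j|\}\le CA\sqrt{v_j}.$$

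Hence $\sqrt{v_j}$ is $CA$-Lipschitz. We now realize the law of $F-EF$ as the terminal value of a continuous martingale, in two stages.

*First stage.* Let $G'_t=\Omega'^{1/2}\mathbf W_t$ for a standard Brownian motion $\mathbf W$ in $\mathbb R^p$, with $G'=G'_1$. Consider the Doob martingale of $\sum_j\varphi_j(G'_j)-EF$. By Itô's formula its quadratic variation is

$$Q=\int_0^1\|\Omega'^{1/2}h_t(G'_t)\|^2dt,\qquad h_t(x)_j=E\varphi_j'(x_j+G'_{1,j}-G'_{t,j}).$$

Each map $h_t$ is $CA$-Lipschitz in the Euclidean norm. Put $V=\sum_jv_j(G'_j)$ and $\Psi=(Q+V)^{1/2}$. The law of total variance gives $E\Psi^2=R^2$.

Shifting $\mathbf W$ by a path of Cameron–Martin norm $b$ moves every $G'_t$ by at most $\sqrt\kappa\,b$. It therefore changes $\Psi$ by at most $CAb$. Gaussian concentration shows that $\Psi-E\Psi$ is sub-Gaussian with scale $CA$. In particular $|E\Psi-R|\le CA$, and so

$$P(|\Psi-R|>CA\sqrt u)\le2e^{-u}.\tag{11}$$

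*Second stage.* Given $G'$, the variables $g_j(X_j)-\varphi_j(G'_j)$ are independent, centered and bounded by $2A$. Use Skorokhod's construction to embed them in independent Brownian motions, stopped at times $\tau_j$ and confined to $[-2A,2A]$ until then.

Conditionally on $G'$ we have $E\tau_j=v_j(G'_j)$. At any time before $\tau_j$, the conditional expected remaining time is at most $4A^2$. For $d\ge2$, the identity $\tau^d=d(d-1)\int_0^\tau t^{d-2}(\tau-t)\,dt$ therefore gives

$$E\tau_j^d\le4A^2d\,E\tau_j^{d-1}\le d!\,(4A^2)^{d-1}v_j(G'_j).$$

By Bernstein's inequality, $|\sum_j\tau_j-V|\le C(A\sqrt{Vu}+A^2u)$, except with probability at most $2e^{-u}$. On this event $|(\sum_j\tau_j)^{1/2}-V^{1/2}|\le CA\sqrt u$.

*Conclusion.* Append the stopped Brownian motions, one after another, to the first martingale. The terminal value has the law of $F-EF$, and the total quadratic variation is $S=Q+\sum_j\tau_j$. Together with (11), the last bound yields

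$$|S-R^2|\le D:=C(AR\sqrt u+A^2u),$$

except with probability at most $4e^{-u}$.

By the Dambis–Dubins–Schwarz theorem, the terminal value equals $\tilde W_S$ for a Brownian motion $\tilde W$. Put $\zeta=\tilde W_{R^2}/R$. Except with probability at most $Ce^{-u}$,

$$\sup_{t\ge0,\ |t-R^2|\le D}|\tilde W_t-\tilde W_{R^2}|\le C\sqrt{Du}\le\eta R\sqrt u+CAu/\eta.$$

The last step is the arithmetic–geometric mean inequality. ∎

From now on, $g$ and $R$ are as in Section 3.1.

**Lemma 3.** *Under (A1)–(A4), the following hold with high probability.*

*(i) $\hat f_j=0$ whenever $f_j=0$.*

*(ii) $\max_j\|\hat f_j-f_j\|_\infty\le C\sqrt\ell\,r$.*

*(iii) If $f\in\mathcal F(\boldsymbol\beta)$, then $\kappa^{-1}b_n(f)\le R\le C\{R_n(\boldsymbol\beta)+\ell\sqrt{s/n}\}$.*

*Proof.* *The pilot estimate.* We have $\log|\mathcal N|\le CsK_0\ell$. Obtain $\theta^\circ\in\mathcal N$ by truncating $\theta$ and rounding toward zero, so that $\|\theta-\theta^\circ\|^2\le Csr^2$. Write $Y'=Z\theta^\circ+b+\varepsilon'$, where $\varepsilon'$ is the differenced noise. Lemma 1 and Markov's inequality give $\|b\|^2/m\le s\ell r^2$ with high probability.

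The least squares inequality is $\|Z\delta\|^2\le2(b+\varepsilon')^\top Z\delta$ for $\delta=\tilde\theta-\theta^\circ$. A sub-Gaussian union bound over $\mathcal N$ then gives $\|Z\delta\|^2/m\le Cs\ell r^2$.

For a fixed $\delta\in\mathcal N-\theta^\circ$, the squared entries of $Z\delta$ are at most $CsK_0\|\delta\|^2$ and have mean at least $\kappa^{-2}\|\delta\|^2$. By Chernoff's inequality, their average falls below half its mean with probability at most $\exp\{-cn/(sK_0)\}$. By (10), a union bound over $\mathcal N$ is possible. Thus $\|\tilde\theta-\theta\|^2\le Cs\ell r^2$.

Apply Cauchy–Schwarz to the levels with $2^l<K_0$, and use (A1) for the others. This gives

$$\sum_{j,l}2^{l/2}\|\tilde\theta_{jl}-\theta_{jl}\|\le C\sqrt{sK_0}\,\|\tilde\theta-\theta\|+CsK_0^{1/2-\alpha}\le CsK_0\sqrt{\ell/n}\le n^{-c}.\tag{12}$$

*Feasibility of (4).* Let $\Sigma=EZ^\top Z/m$, whose eigenvalues lie in $[\kappa^{-2},\kappa^2]$. We show that $w_a=Z\Sigma^{-1}e_a$ is feasible with high probability.

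The entries of $w_a$ are differenced values of an additive function with variance at most $\kappa^2$ and components bounded by $C\sqrt{K_2}$. Let $E_i$ be the event $\max_a|w_{a,i}|\le T:=C\sqrt{K_2}\,\ell$. Lemma 2 gives $P(E_i^c)\le(np)^{-8}$, so all the $E_i$ occur with high probability.

Multiply the $i$th row of $Z_{j'l'}$ by $w_{a,i}\mathbf 1_{E_i}$. The resulting vector has norm at most $C2^{l'/2}T$ and second moment at most $C2^{l'}$. Its mean is within $C2^{l'/2}(np)^{-4}$ of $(e_a)_{j'l'}$. The vector Bernstein inequality with $u=C\ell$, a union bound and (10) give the second constraint in (4).

The rows of $\Gamma_j$, multiplied by $\mathbf 1_{E_i}$, have squared norm at most $CK_0K_2\ell^2$ and second moment matrix at most $\kappa^2I$. The matrix Chernoff inequality and (10) give the first constraint for all $j$.

*Debiasing.* Take any weights satisfying (4). Let $b'$ be the vector of differenced values of the part of $f$ with $2^l\ge K_2$. Then

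$$y_a-\theta_a=m^{-1}w_a^\top\varepsilon'+(m^{-1}Z^\top w_a-e_a)^\top(\theta-\tilde\theta)+m^{-1}w_a^\top b',$$

where $\theta-\tilde\theta$ is restricted to the columns of $Z$.

By (4) and (12), the second term is at most $\ell n^{-1/2-c}$ in absolute value. The third is at most $C\|b'\|/\sqrt m$, and $E\|b'\|^2/m\le CsK_2^{-2\alpha}\le C/(n\ell)$. With high probability, these two terms together are therefore at most $n^{-1/2}$ for all $a$.

Given the covariates, every unit linear combination of the coordinates of $m^{-1}\Gamma_j^\top\varepsilon'$ is sub-Gaussian with variance proxy $2\kappa^2/m$. Take a union bound over all coordinates, and over $1/2$-nets of the unit spheres of all blocks. For $C_0$ large enough, with high probability,

$$|y_a-\theta_a|\le\lambda,\qquad\|y_{jl}-\theta_{jl}\|\le\lambda_l\qquad\text{whenever }2^l<K_0.\tag{13}$$

*Thresholding.* On the event (13), every block with $\max_k|\theta_{jlk}|\le n^{-1/2}$ is estimated by zero. This proves (i) and, with Lemma 1, the lower bound in (iii).

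Next, $|\hat\theta_a-\theta_a|\le3\lambda$ for $2^l<K_0$. By (3), $\|\hat f_j-f_j\|_\infty\le C\lambda\sqrt{K_0}+CK_0^{-\alpha}$, which proves (ii).

If $\|y_{jl}\|>2\lambda_l$, the error in the block is at most $\lambda_l\le\|\theta_{jl}\|$. Otherwise $\|\theta_{jl}\|\le3\lambda_l$, and $|\hat\theta_a-\theta_a|\le|\theta_a|$ for each coordinate of the block. In both cases the error is at most $3\min(\|\theta_{jl}\|,\lambda_l)$.

For a component of smoothness $\beta$, use $\lambda_l$ when $2^l<\min\{K_0,n^{1/(2\beta+1)}\}$, and use $\|\theta_{jl}\|^2\le BL^22^{-2l\beta}$ at the other levels. Its squared error is at most $C\{n^{-2\beta/(2\beta+1)}+\ell^2/n\}$. Summing over the components and applying Lemma 1 completes (iii). ∎

**Lemma 4.** *Under (A1)–(A4), with high probability, $|\hat R-R|\le C\sqrt{s\ell}\,\rho$ and $|\hat\mu-Eg(X)|\le r$.*

*Proof.* Condition on a training sample for which the conclusions of Lemma 3 hold. Then $R\le C\sqrt s\,r=o(1)$, and the bound for $\hat\mu$ follows from Chebyshev's inequality.

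The residual vector is $\mathbf g+\varepsilon$, where $\mathbf g=(g(X_i))_i$. Let $P_M$ be the projection for model $M$. The expression in braces in (5) is the quadratic form of the residuals in

$$H_M=\frac{I-P_\emptyset}{n'-1}-\frac{I-P_M}{n'-d_M}.$$

Since $d_M\le CsK_1=o(n)$, the eigenvalues of $H_M$ give

$$\operatorname{tr}H_M=0,\qquad\|H_M\|_{\rm op}\le C/n,\qquad\|H_M\|_F\le C\sqrt{sK_1}/n.$$

Let $R_*^2$ be the sample variance of $\mathbf g$. As $H_M$ annihilates constants, $\|H_M\mathbf g\|\le CR_*/\sqrt n$. There are at most $e^{s\ell}$ models. Hence, with high probability and for all $M$,

$$|\varepsilon^\top H_M\varepsilon|\le Cs\ell\rho^2,\qquad|\varepsilon^\top H_M\mathbf g|\le CR_*\sqrt{s\ell/n}.$$

For every $M$ we have $\mathbf g^\top H_M\mathbf g\le R_*^2$. For the true active set, Lemma 3(i) and $K_0\le K_1$ show that only the part of $f$ with $2^l\ge K_1$ can lie outside the span of the regressors. That part has variance at most $Cs\rho^2$. By Markov's inequality, $\mathbf g^\top H_M\mathbf g\ge R_*^2-s\ell\rho^2$ for this $M$, with high probability.

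Since $n^{-1/2}\le\rho$, we obtain $|\hat R^2-R_*^2|\le C(R_*\sqrt{s\ell}\,\rho+s\ell\rho^2)$. Therefore $|\hat R-R_*|\le C\sqrt{s\ell}\,\rho$.

Finally, Lemmas 2 and 3(ii) bound the fourth central moment of $g(X)$ by $C(R+\sqrt\ell\,r)^4$. Hence

$$|R_*-R|\le|R_*^2-R^2|^{1/2}=O_P(\sqrt{s\ell}\,rn^{-1/4})=o_P(\sqrt{s\ell}\,\rho).\qquad∎$$

### A.2 Proofs of Theorems 1 and 2

Consider either of the two fits, and a set $\mathcal I$ of indices outside its training sample. Let $z\ge c$ be a quantile with $\log|\mathcal I|\le Cz^2\ell$. Every case in Theorem 1 is of this form.

Given the training sample, the variables $g(X_i)$, $i\in\mathcal I$, are independent and identically distributed. Apply Lemma 2 to each of them, with

$$A=C\sqrt\ell\,r,\qquad\eta=\ell^{-3},\qquad u=\log|\mathcal I|+\ell\le Cz^2\ell.$$

With Lemma 4, this gives independent standard normal variables $\zeta_i$ such that, with high probability,

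$$\max_{i\in\mathcal I}|g(X_i)-\hat\mu-R\zeta_i|\le\ell^{-2}zR+\ell^5z^2r.\tag{14}$$

The dependence of $\hat\mu$ and $\hat R$ on these $X_i$ is harmless, because we only intersect events of high probability. Note that $g(X_i)-\hat\mu$ is the difference between $f(X_i)$ and the center of its interval.

By Lemma 4, the first entry of the minimum in (6) is at least $zR$ plus the right side of (14). By Lemmas 3 and 4, $\sup_x|g(x)-\hat\mu|\le Cs\sqrt\ell\,r$, which is less than the second entry. So, with high probability and for all $i\in\mathcal I$,

$$|\zeta_i|\le z\quad\Longrightarrow\quad f(X_i)\in C(X_i;z).\tag{15}$$

Now suppose that (7) holds and $z^2=O(\ell)$. By Lemma 3(iii), $R\ge\kappa^{-1}\ell^8(\sqrt s\,\rho+r)$. The half-length in (6) plus the right side of (14) is then at most $zR(1+C\ell^{-2})$. So, with high probability and for all $i\in\mathcal I$,

$$f(X_i)\in C(X_i;z)\quad\Longrightarrow\quad|\zeta_i|\le z(1+C\ell^{-2}).\tag{16}$$

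Since $nP(|\zeta|>\sqrt{2\log n})\to0$, (15) shows that all targets in $D_2$ are covered with high probability. For the other $N'$ targets, $P(\max_i|\zeta_i|\le z_N)=1-\gamma$. This proves Theorem 1(a).

If $\log N=O(\ell)$, then $z_N^2\ell^{-2}\to0$. The ratio of the normal tails at $z_N(1+C\ell^{-2})$ and at $z_N$ therefore tends to one, and (16) proves part (b). Part (c) follows from (15), (16) and the law of large numbers on each half.

For Theorem 2, Lemmas 3 and 4 give $\hat R\le CR_n(\boldsymbol\beta)+C\ell\sqrt s\,\rho$. Every quantile in use satisfies $z^2\le C\log(2N)$, because targets in $D_2$ occur only when $N>\lfloor n/2\rfloor$. Use the first entry of the minimum in (6) if $\log(2N)\le s$, and the second otherwise. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from Theorems 1(a) and 2, with $\gamma/2$ in place of $\gamma$. Note that (8) forces $q=\log(2N)$, because $R_n(\boldsymbol\beta)\le\sqrt s\,r$.

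For the lower bounds, take the uniform design, standard normal errors and $\mu=0$. Fix honest intervals whose maximal length is at most $w$ with probability at least $1-\gamma$ on $\mathcal F(\boldsymbol\beta)$.

*Reduction to a sequence model.* Each prior below uses at most $s^2$ components, and for each of them one level with $2^l\le K_1$. Let $\mathbf Z$ be the $n$-row design matrix of all basis functions at these levels. By the matrix Chernoff inequality and (10), $\mathbf Z^\top\mathbf Z\preceq2nI$ with high probability.

Let $y=\sqrt{2n}\,\theta+\xi$, where $\xi$ is standard normal and independent of the covariates. Let $\xi'$ be another independent standard normal vector. On the preceding event,

$$(2n)^{-1/2}\mathbf Zy+\{I-\mathbf Z\mathbf Z^\top/(2n)\}^{1/2}\xi'\tag{17}$$

has the conditional law of the responses. Up to an $o(1)$ error in probabilities, the intervals are therefore functions of $y$, $\xi'$ and the covariates. The last two are independent of $(\theta,y)$.

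*Two posterior draws.* Each prior first selects a set $\Lambda$ of coefficients. It gives them independent, equally likely values $\pm\tau$, with $t:=\sqrt{2n}\,\tau\le1$, and sets the others to zero. It will put mass $1-o(1)$ on $\mathcal F$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $(y,\Lambda)$, and put $h=f_\theta-f_{\theta'}$. Then $h$ is independent of all the covariates. Given $\Lambda$, the events $\theta_a\ne\theta'_a$, $a\in\Lambda$, are independent. Their probabilities are bounded away from zero, because $t\le1$.

Since $(\theta',y)$ has the same law as $(\theta,y)$, both functions are covered with probability at least $1-2\gamma-o(1)$. In that case $\max_i|C_i|\ge\max_i|h(X_i)|$. As $3\gamma+2/9<1$, we may conclude that $w\ge w_0$ whenever the following two conditions hold.

- **(P1)** The prior is supported on $\mathcal F(\boldsymbol\beta)$, or the law of $y$ is within total variation $1/9$ of its law under $f=0\in\mathcal F(\boldsymbol\beta)$.
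- **(P2)** $P\{\max_{i\le N}|h(X_i)|\ge w_0\}\ge8/9-o(1)$.

*A criterion for (P2).* Suppose that a fixed centered additive function $h$ has variance $V^2$ and components bounded by $A$. There are $c_1,c_2>0$ such that, if $\log2\le q'\le\log(2N)$ and $q'A^2\le c_1V^2$, then

$$P\Big\{\max_{i\le N}|h(X_i)|\ge c_2\sqrt{q'}\,V\Big\}\ge8/9.\tag{18}$$

To see this, apply Lemma 2 to the first $\lceil e^{q'}/2\rceil$ points, with $u$ a large constant multiple of $q'$. All the couplings succeed with probability at least $17/18$. For small $c_2$, we also have $\max_i|\zeta_i|\ge3c_2\sqrt{q'}$ with probability at least $17/18$. Choose $\eta$, and then $c_1$, so small that each of the two coupling errors is at most $c_2\sqrt{q'}\,V$.

In the three priors that follow, $c_3>0$ is a sufficiently small constant.

*The oracle term.* For $j\le s_0$, let $2^{l_j}$ be the largest power of two not exceeding $n^{1/(2\beta_j+1)}$. Let $\Lambda$ consist of all coefficients of component $j$ at level $l_j$, for $j\le s_0$, and let $\tau=c_3n^{-1/2}$. This prior is supported on $\mathcal F(\boldsymbol\beta)$, with a fixed assignment of smoothness to covariates.

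With high probability $V\asymp R_n(\boldsymbol\beta)$, and always $A\le Cr$. By (18), there is $c_4>0$ such that

$$qr^2\le c_4R_n(\boldsymbol\beta)^2\quad\Longrightarrow\quad w\ge c\sqrt q\,R_n(\boldsymbol\beta).\tag{19}$$

This proves part (b).

*The detection term.* Declare each of the first $s^2$ components active, independently, with probability $1/(2s)$. With high probability the number of active components lies in $[s/4,s]$. Let $\Lambda$ consist of their coefficients at the level $2^l=K_1$, and let $\tau=c_3K_1^{-\alpha-1/2}$. Then $|I_l|t^4\le Cc_3^4$.

The chi-square divergence of the law of $y$ from its law under $f=0$ satisfies

$$1+\chi^2=\Big[1+(2s)^{-2}\big\{(\cosh t^2)^{|I_l|}-1\big\}\Big]^{s^2}\le\exp\big\{(e^{Cc_3^4}-1)/4\big\}.$$

Hence (P1) holds. With high probability $V\asymp\sqrt s\,\rho$, and always $A\le C\rho$. Apply (18) with $q'=\min(q,cs)$, which is at least $\log 2$ for large $n$. This gives

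$$w\ge c\sqrt{qs}\,\rho.\tag{20}$$

*The spike term.* Let $N\ge n$. Draw the active components as before, and fix one basis function $\psi$ at the level $2^l=K_0$. Let $\Lambda$ contain the coefficient of $\psi$ in each active component, and let $\tau=c_3n^{-1/2}$. Now $1+\chi^2\le\exp\{(\cosh t^2-1)/4\}$, so (P1) holds. With high probability, at least $cs$ components of $h$ equal $\pm2\tau\psi$.

By (3) and $\int\psi=0$, the positive and negative parts of $\psi$ each have integral at least $1/(2B\sqrt{K_0})$. The bounds on the support and height of $\psi$ then show that each of the sets $\{\pm\psi\ge\sqrt{K_0}/(4B^2)\}$ has measure at least $1/(4B^2K_0)$.

Select

$$d=\min\left\{\lceil cs\rceil,\ \left\lfloor\frac{\log N}{2\log(4B^2K_0)}\right\rfloor\right\}$$

of the nonzero components of $h$. Since $K_0\le n^{1/3}$ and $N\ge n$, we have $d\ge\max(1,cq/\log n)$.

Condition on the remaining coordinates of $X_i$. With probability at least $(4B^2K_0)^{-d}\ge N^{-1/2}$, all $d$ selected terms have magnitude at least $cr$ and share the sign of the sum of the remaining terms, a zero sum being counted as positive. With high probability this happens for some $i\le N$. Hence (P2) holds with $w_0=cdr$, and

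$$w\ge cqr/\log n.\tag{21}$$

If the condition in (19) fails, then $\sqrt q\,R_n(\boldsymbol\beta)\le Cqr$. Thus (19)–(21) together prove part (a). ∎

### A.4 Proof of Theorem 4

Use the level $2^l=K_0$ on the first $s^2$ components, and put $a_j=\max_k|\psi_{lk}(X_{1j})|\le B\sqrt{K_0}$. By (3),

$$K_0\le E\sum_k\psi_{lk}(X_{1j})^2\le B\sqrt{K_0}\,Ea_j.$$

With high probability the design therefore satisfies both $s^{-2}\sum_ja_j\ge\sqrt{K_0}/(2B)$ and $\mathbf Z^\top\mathbf Z\preceq2nI$. Fix such a design. Because coverage is now conditional, the prior may depend on it.

Activate each of the $s^2$ components independently with probability $1/(2s)$. For an active component, take the basis function attaining $a_j$. Give it the coefficient $\pm c_3n^{-1/2}$, with the sign that makes its value at $X_{1j}$ positive. By Chebyshev's inequality, $f\in\mathcal F$ and $f(X_1)\ge csr$ with prior probability tending to one.

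In the sequence model, $1+\chi^2\le\exp\{(e^{2c_3^2}-1)/4\}$. By (17), for small $c_3$ the law of the responses is within total variation $1/9$ of their law under $f=0$.

Under $f=0$, the interval therefore contains both $0$ and a point of size at least $csr$, with conditional probability at least $1-2\gamma-1/9-o(1)$. Since $\gamma<1/4$, averaging over the design gives a probability above $1/3$ for large $n$. ∎
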